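\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\DD}{\mathbb{D}}

\begin{document}

\title{Subsystem Marginals Determine the Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caticha's axiom of subsystem marginals says that, on learning that two subsystems are independent, one should keep one's prior beliefs about each of them. It was introduced to fix the last free function in an entropy already shaped by locality, coordinate invariance and differentiability. We ask what it implies by itself. For a continuous variable and a single prior $m$, we show that every transitive ranking of the distributions with bounded log-density that obeys the axiom, for every division into subsystems, prefers $p$ to $q$ whenever $D(m\|p)<D(m\|q)$. Only ties are left undecided. For finite systems, classical or quantum, the same holds once monotonicity under data processing is added, and neither continuity nor additivity is needed. Thus, up to ties and a monotone change of scale, Umegaki's relative entropy is the only quantum divergence for which the closest product state is always the product of the marginals. It is also the only one for which the closest incoherent state is always the dephased state.
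\end{abstract}

\section{Introduction}

In the method of maximum relative entropy a prior $m$ is updated by ranking the candidate posteriors and choosing the best one that the constraints allow. Following Shore and Johnson \cite{SJ} and Skilling \cite{Skilling}, Caticha \cite{C03} derives the ranking from a few cases in which the right answer is taken as known. An axiom of locality makes the entropy an integral. An axiom of coordinate invariance brings it to the form $\int dx\,m\,\Phi(p/m)$. A third axiom then gives a differential equation for $\Phi$.

Two versions of the third axiom are offered in \cite{C03}. Axiom 3 preserves independence and leads to the usual relative entropy. Axiom 3-alt preserves marginals: if all we learn is that two subsystems are independent, the joint prior $m$ is to be replaced by the product $m_1m_2$ of its marginals. It leads to the dual entropy
\begin{equation}
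\tilde S[p|m]=\int dx\,m(x)\log\frac{p(x)}{m(x)}=-D(m\|p).
\end{equation}
Since the two entropies disagree, Caticha concludes that no one theory of induction covers all four axioms.

In this derivation the marginals axiom enters last, when only a function of one variable remains to be found. Our question is how much it says when it enters first and alone. One would expect very little. It compares only product distributions, and it compares them only with the best of their kind. But a distribution can be a product in many ways, one for each suitable division of the system into two parts, and transitivity links the comparisons made in different divisions. We shall find that, for a continuous variable, these links connect any two distributions of different entropy. The ranking is then determined, up to ties, before anything has been said about locality or invariance.

The derivations in the tradition of Shore and Johnson that we know of all assume some form of locality. This includes Csisz\'ar's \cite{Csiszar}, Caticha's later one \cite{C21}, and the recent treatment by preorders of Tr\'esor, van de Laar and de Vries \cite{Tresor}. In quantum theory, the characterizations of Umegaki's relative entropy rest on a numerical identity such as additivity, on a continuity property, or on both \cite{Petz,Matsumoto,WGE,Longo,Gour}. We shall show that, in the presence of data processing, the marginals axiom replaces both kinds of assumption.

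The result for continuous variables is stated in Section 2 and proved in Section 3. Section 4 treats finite classical and quantum systems. In Section 5 we show why the hypotheses are needed and compare with earlier work. Section 6 concludes.

\section{Marginals as a guide to ranking}

Let $X$ be a standard Borel space and let the prior $m$ be a probability measure without atoms. The prior stays fixed throughout this section and the next, and $E$ denotes expectation under it. The candidates form the set $\cP$ of distributions whose density $f$ with respect to $m$ has a bounded logarithm. We identify a candidate with its density, so that $\tilde S[f]=E\log f$. Null sets are ignored.

A \emph{ranking} is any transitive relation $\succ$ on $\cP$. It need not compare all pairs, be represented by a number, or be continuous in any sense.

A \emph{splitting} of the system is a pair of Borel variables $x_1,x_2$ that together determine $x$. A candidate $q$ is a product for the splitting, $q=q_1q_2$, if it makes $x_1$ and $x_2$ independent. In that case the product $m_1m_2$ of the prior marginals is a candidate too, because the ratios $dm_i/dq_i$ are bounded above and away from zero. Axiom 3-alt takes the following form.

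\medskip
\textbf{Axiom M: Subsystem marginals.} \emph{For every splitting, $m_1m_2\succ q$ for all product candidates $q\neq m_1m_2$.}
\medskip

\noindent The splittings are measurable and need not be smooth. That all of them count is part of the assumption. No symmetry of the ranking is postulated: two candidates that differ by a relabeling of the points could, as far as the axiom says, be ranked very differently.

The entropy $\tilde S$ obeys the axiom, since
\begin{equation}
\tilde S[m_1m_2]-\tilde S[q_1q_2]=D(m_1\|q_1)+D(m_2\|q_2).\label{pyth}
\end{equation}
Our first result is that essentially nothing else does.

\medskip
\textbf{Theorem 1.} \emph{A ranking of $\cP$ obeys Axiom M if and only if}
\begin{equation}
\tilde S[p]>\tilde S[q]\quad\text{implies}\quad p\succ q.
\end{equation}

\noindent Thus the axiom decides every comparison between candidates of different entropy, and it places no restriction on how ties are broken.

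One consequence is that the conflict found in \cite{C03} cannot be escaped by giving up locality, coordinate invariance or smoothness. Take the uniform prior on a square, and two distributions that are uniform on each quadrant, with weights
\[
q=\frac1{32}\begin{pmatrix}18&6\\6&2\end{pmatrix},\qquad
p=\frac1{32}\begin{pmatrix}19&5\\5&3\end{pmatrix}.
\]
They have the same marginals and $q$ is a product, so Axiom 3 demands that $q$ be preferred. But $19\cdot5\cdot5\cdot3>18\cdot6\cdot6\cdot2$, so every ranking that obeys Axiom M prefers $p$.

\section{The proofs}

The ``if'' part of Theorem 1 is eq.~(\ref{pyth}). For the other part, write $q\to p$ if there is a splitting for which $q$ is a product and $p=m_1m_2$. Write $q\Rightarrow p$ if a finite, possibly empty, chain of such steps leads from $q$ to $p$. Steps that change nothing can be deleted, so by transitivity it suffices to prove that
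\begin{equation}
\tilde S[p]>\tilde S[q]\quad\text{implies}\quad q\Rightarrow p.\label{goal}
\end{equation}
We first identify a large supply of steps. With them we travel approximately along a level set of $\tilde S$. Since the ranking is not assumed continuous, the error must then be removed exactly.

\subsection{Correcting one marginal}

Call a real function $T$ on $X$ \emph{thick} if almost all the conditional distributions of $x$ given $T$ are free of atoms. This depends only on the null sets of $m$, and it holds if some variable with an atomless distribution is independent of $T$. Mixtures of atomless measures are atomless. Hence a function of a thick function is thick, and so is a function that is thick on each member of a countable partition. In particular, a function with countably many values is thick.

\medskip
\textbf{Lemma 1.} \emph{Let $f\in\cP$.}

(i) \emph{If $T$ is thick, then $f\to f/E[f|T]$.}

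(ii) \emph{On any set $R$ of positive measure, equipped with $m(\cdot|R)$, there is a thick function $w$, uniform on $[0,1]$, for which $E[f|w]$ is constant.}
\medskip

\noindent Part (i) says that Jeffrey's rule, which resets the distribution of $T$ to its prior distribution and keeps the conditionals, is an instance of the axiom.

\emph{Proof.} We may take $X=[0,1]$. Let $q$ be the distribution with density $f$, and let $q_t$ and $m_t$ be the conditional distributions given $T=t$. They are equivalent and atomless. For each $t$ we subdivide $X$ repeatedly into cells.

Cut a cell $C$ at its least $q_t$-median into a left half $C_0$ and a right half $C_1$. Within $C_j$ consider the points whose normalized $q_t$-quantile lies in $[s,s+\frac12]$, where $0\le s\le\frac12$. Their share of $m_t(C_j)$ is continuous in $s$, and its values at $s=0$ and $s=\frac12$ add up to one. Take the least $s$ for which the share is $\frac12$. Call the resulting set $C_{j0}$ and the rest $C_{j1}$. On $C_{jk}$ record the two bits $k$ and $j+k \pmod 2$, and repeat the procedure in each of the four new cells. Every cut is the least solution of an equation that is continuous in the unknown and Borel in $t$, so the construction is measurable.

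Let $a$ be the sequence of first bits and $b$ the sequence of second bits. Under $q_t$ all the bits are independent and fair. Under $m_t$ each bit is fair given the bits of the earlier rounds, so $a$ is a fair coin sequence, and so is $b$. The $q_t$-average diameter of the cells is at least halved in each round. The diameters therefore tend to zero almost everywhere, and $(T,a,b)$ determines $x$.

Use the splitting $x_1=(T,a)$, $x_2=b$. Then $q$ is a product, $m_2=q_2$, and $dq_1/dm_1=E[f|T]$. This proves (i). For (ii), run the construction on $R$ with $T$ constant, and let $w$ have binary digits $a$. It is uniform under both $m(\cdot|R)$ and $q(\cdot|R)$, so $E[f|w]$ is constant. It is thick because $b$ is independent of it under $q(\cdot|R)$. \hfill$\square$
\medskip

We shall mostly use (i) in the form
\begin{equation}
g\ \text{thick and}\ E[f|g]=g\quad\text{imply}\quad f\to f/g.\label{step}
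\end{equation}

\subsection{Moving along a level set}

Any two candidates $f_0,f_1\ne1$ are joined by a smooth path $F_s$ in $\cP$, $0\le s\le1$, along which
\begin{equation}
\tilde S[F_s]=(1-s)\tilde S[f_0]+s\tilde S[f_1].\label{path}
\end{equation}
To see this, call the right side $-\kappa(s)$, so that $\kappa(s)>0$. The functions $u_i=\log f_i+\kappa(i)$, $i=0,1$, are nonzero and have mean zero. Join them by a smooth path $u_s$ that avoids zero, inside a two-dimensional space of bounded functions of mean zero. For $r>0$ the function $\log Ee^{ru_s}$ has positive derivative and increases from $0$ to $\infty$. It therefore equals $\kappa(s)$ at a unique $r(s)$, which is smooth in $s$. Put $F_s=e^{r(s)u_s-\kappa(s)}$. The same construction works on a finite set with at least three points.

Write $u_n\rightsquigarrow u$ if the functions $u_n$ are uniformly bounded and converge to $u$ in probability. For candidates, $f_n\rightsquigarrow f$ will mean that this holds for the logarithms.

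\medskip
\textbf{Lemma 2.} \emph{If $\tilde S[q]=\tilde S[f]<0$, there are $f_n\rightsquigarrow f$ with $q\Rightarrow f_n$.}
\medskip

\emph{Proof.} Take the path (\ref{path}) from $q$ to $f$. Rescale it to an interval $0\le s\le L$ so that $h_s=\partial_s\log F_s$ satisfies $|h_s|\le\frac12$. Since $E\log F_s$ and $EF_s$ are constant,
\[
Eh_s=0\quad\text{and}\quad E[F_sh_s]=0.
\]
The variance of $F_s$ is bounded away from zero along the path.

Let $\epsilon=L/n\le\frac12$. Starting from $\phi_0=q$ we shall take $n$ steps of the form
\[
\phi_{k+1}=\frac{\phi_k}{1-\epsilon T_k},\qquad T_k=\pm1.
\]
Whatever the $T_k$, we have $|\log\phi_k|\le|\log q|+2L$. The errors $e_k=\log\phi_k-\log F_{k\epsilon}$ are thus uniformly bounded. Let $\|\cdot\|$ be the norm of $L^2(m)$. The constants below do not depend on $k$ or $n$.

With $s=k\epsilon$ we have
\[
E[\phi_kh_s]=O(\|e_k\|),\qquad E[\phi_k(F_s-1)]=\operatorname{Var}F_s+O(\|e_k\|).
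\]
As long as $\epsilon+\|e_k\|$ is below a fixed threshold, there is therefore a number $c=O(\epsilon+\|e_k\|)$ such that $h=h_s+c(F_s-1)$ satisfies
\[
|h|\le1,\qquad Eh=0,\qquad E[\phi_kh]=-\epsilon.
\]
We now use Lyapunov's theorem in the following form \cite{DWW}. On an atomless space, given $|h|\le1$ and finitely many integrable functions $\psi$, there is a function $T$ with values $\pm1$ such that $E[T\psi]=E[h\psi]$ for each of them. Choose $T_k$ in this way for $\psi=1,\phi_k,e_k$. Then $E[\phi_k|T_k]=1-\epsilon T_k$, and $\phi_k\to\phi_{k+1}$ by Lemma 1.

Finally, $e_{k+1}=e_k+\epsilon(T_k-h_s)+O(\epsilon^2)$ uniformly, so
\[
\|e_{k+1}\|^2=\|e_k\|^2+2\epsilon c\,E[e_k(F_s-1)]+O(\epsilon^2)
\le(1+C\epsilon)\|e_k\|^2+C\epsilon^2.
\]
By induction $\|e_k\|^2\le\epsilon\,[(1+C\epsilon)^k-1]\le\epsilon e^{CL}$. For large $n$ the threshold is never reached, and we take $f_n=\phi_n$. \hfill$\square$

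\subsection{Removing the error}

The error left by Lemma 2 is an arbitrary function, while only thick functions can be used in (\ref{step}). The next lemma closes this gap.

\medskip
\textbf{Lemma 3.} \emph{On any set of positive measure, every real function $u$ is the sum of three thick functions with $|u_i|\le12|u|$.}
\medskip

\emph{Proof.} The set where $u=0$ needs no treatment. By partitioning the rest into countably many sets and rescaling on each, we may assume that $u=1+\sum_{n\ge1}2^{-n}v_n$ with $v_n\in\{0,1\}$. Let $M_n=(n+1)^2$. Choose successively a variable $k_n$ uniform on $\{0,\dots,M_n-1\}$ and a fair bit $\xi_n$, independent of each other, of $v_1,\dots,v_n$, and of all earlier choices. This is possible because at each stage we only subdivide a finite partition of an atomless space. Write $v_n+k_n=r_n+M_nc_n$ with $0\le r_n<M_n$ and $c_n\in\{0,1\}$, and put
\[
u_1=\sum_n2^{-n}r_n,\qquad u_2=-\sum_n2^{-n}k_n,\qquad u_3=1+\sum_n2^{-n}M_nc_n.
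\]
These add up to $u$, and they are bounded by $12$ because $\sum_n2^{-n}M_n=11$. Each pair $(r_n,\xi_n)$ is uniform given the earlier ones, and so is each pair $(k_n,\xi_n)$. Hence the sequence $(\xi_n)$ is independent of $u_1$, and also of $u_2$, and both functions are thick. The probability that $c_n=1$ is at most $1/M_n$. Almost surely only finitely many $c_n$ are nonzero, so $u_3$ has countably many values. \hfill$\square$
\medskip

We can now make any small change exactly, in either direction of the chain, provided a set $R$ is held aside to absorb the side effects.

\medskip
\textbf{Lemma 4.} \emph{Let $f_n\rightsquigarrow f$ in $\cP$ and $u_n\rightsquigarrow0$. Suppose that both $R\cap\{f>1\}$ and $R\cap\{f<1\}$ have positive measure. Then for large $n$ there are candidates $f_n^-$ and $f_n^+$, both equal to $f_ne^{u_n}$ outside $R$, with}
\[
f_n^-\Rightarrow f_n\Rightarrow f_n^+\quad\text{and}\quad f_n^\pm\rightsquigarrow f.
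\]
\emph{If on $R$ all the $f_n$ are functions of one variable $z$ with an atomless distribution, then $f_n^+$ can be chosen to be a function of $z$ on $R$.}
\medskip

\emph{Proof.} Fix $\gamma>0$ such that $R\cap\{f>1+3\gamma\}$ and $R\cap\{f<1-3\gamma\}$ have measure greater than $\gamma$. Partition the complement of $R$ into finitely many sets $A$ with $\int_A|f-1|\,dm<\gamma^2/2$. On each $A$, apply Lemma 3 to $u_n$ and divide the three terms into equal parts. This writes $u_n$ as a sum of a fixed number of uniformly small thick terms, each $\rightsquigarrow0$. The conclusion of the lemma restores its hypothesis, so we may deal with these terms one at a time. We assume, then, that $u_n$ vanishes outside one set $A$, is thick on $A$, and satisfies $|e^{\pm u_n}-1|\le\gamma$.

The two directions are treated together. To obtain $f_n^+$ take $\theta=1$ and set $g=e^{-u_n}$ outside $R$. To obtain $f_n^-$ take $\theta=0$ and set $g=e^{u_n}$ outside $R$. We shall extend $g$ to a thick function on $X$ with
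\begin{equation}
|g-1|\le\gamma,\qquad Eg=1,\qquad E[f_n|g]=g^\theta,\label{want}
\end{equation}
and such that $E|g-1|$ tends to zero. By (\ref{step}) we may then take $f_n^+=f_n/g$ and $f_n^-=f_ng$, respectively.

For large $n$ choose sets $R_+,R_-\subset R$ of measure $\gamma$ on which $f_n>1+2\gamma$ and $f_n<1-2\gamma$, respectively. Let $\alpha_\pm$ be the mean of $f_n$ on $R_\pm$. On $R_\pm$ we make $g$ a function of the variable $w$ of Lemma 1(ii), and on the rest of $R$ we put $g=1$. Then $g$ is thick. The image $\lambda_\pm$ of $m|_{R_\pm}$ under $g$ can be any measure of mass $\gamma$ on $[1-\gamma,1+\gamma]$. Define a signed measure on this interval by
\[
\nu(B)=\int_{A\cap\{g\in B\}}(f_n-g^\theta)\,dm .
\]
Its total variation is less than $\gamma^2/2$ for large $n$. For Borel sets $B$ not containing $1$,
\begin{equation}
\int_{\{g\in B\}}(f_n-g^\theta)\,dm=\nu(B)+\int_B(\alpha_+-v^\theta)\,\lambda_+(dv)-\int_B(v^\theta-\alpha_-)\,\lambda_-(dv).\label{balance}
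\end{equation}
The last two integrands are at least $\gamma$. We build $\lambda_\pm$ from three parts.

First, with $\nu=\nu_+-\nu_-$ the Jordan decomposition, take the measures
\[
\frac{\nu_-(dv)}{\alpha_+-v^\theta}\ \text{ for }\lambda_+,\qquad
\frac{\nu_+(dv)}{v^\theta-\alpha_-}\ \text{ for }\lambda_-.
\]
Their masses are less than $\gamma/2$, and they make (\ref{balance}) vanish. Together they contribute at most $\gamma^{-1}\int_A|g-1|\,|f_n-g^\theta|\,dm$ to $E|g-1|$, and this tends to zero.

Second, let $\beta$ be the contribution to $E(g-1)$ of the set $A$ and of these first parts. It tends to zero. If $\beta\neq0$, add to $\lambda_+$ and $\lambda_-$ atoms at $v_0=1-\gamma\operatorname{sgn}\beta$, of total mass $|\beta|/\gamma$, divided so that they cancel in (\ref{balance}). For large $n$ the masses of $\lambda_\pm$ are still below $\gamma$.

Third, put the remaining mass at $v=1$.

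Now $Eg=1$, and $E|g-1|$ tends to zero. The left side of (\ref{balance}) vanishes when $1\notin B$. It also vanishes when $B$ is the whole interval, since $Ef_n=Eg^\theta=1$. It therefore vanishes for all $B$, which proves (\ref{want}). For the last assertion, choose $R_\pm$ and $w$ in the space of values of $z$. \hfill$\square$

\subsection{The complete chain}

Let $\tilde S[p]>\tilde S[q]$. We first find a candidate $\bar p$ with
\[
\bar p\Rightarrow p,\qquad\tilde S[\bar p]>\tilde S[q],\qquad \bar p=1\ \text{on a set $Z$ of positive measure}.
\]
If $p=1$, take $\bar p=p$. Otherwise choose a set $R$, with complement of positive measure, in which $p-1$ takes both signs with positive probability. Choose sets $Z_n$ outside $R$ whose measures are positive and tend to zero. Apply Lemma 4 with $f_n=f=p$ and $u_n=-1_{Z_n}\log p$. Then $\bar p=f_n^-$ will do for large $n$.

Divide $Z$ into two sets $R'$ and $R''$ of positive measure. Let $f=1+\eta$ on one half of each, $f=1-\eta$ on the other half, and $f=\bar p$ outside $Z$. Then
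\[
\tilde S[f]=\tilde S[\bar p]+\tfrac12m(Z)\log(1-\eta^2),
\]
and we choose $0<\eta<1$ to make this equal to $\tilde S[q]$. By Lemma 2 there are $f_n\rightsquigarrow f$ with $q\Rightarrow f_n$. By Lemma 4, with $R=R'$ and $u_n=\log(f/f_n)$, we may assume in addition that $f_n=f$ outside $R'$.

On $R''$ the function $f$ has two values. Identifying each half of $R''$ with a square, we can write $f$ there as a function of a thick variable $z$ with an atomless distribution. Apply Lemma 4 again, with $R=R''$ and $u_n=\log(f/f_n)$, and fix a large $n$. We obtain $q\Rightarrow\phi$, where $\phi=f$ outside $R''$ and $\phi$ is a function of $z$ on $R''$.

The ratio $g=\phi/\bar p$ is thick, and it equals $1$ outside $Z$. The difference $\phi-g=\bar p-1$ vanishes on $Z$ and has mean zero. Hence $E[\phi|g]=g$, and $\phi\to\bar p$ by (\ref{step}). Altogether $q\Rightarrow\phi\to\bar p\Rightarrow p$. This proves (\ref{goal}) and Theorem 1.

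\section{What happens for finite and quantum systems?}

A system with finitely many states cannot be subdivided at will, and something must take the place of this freedom. We use the standard requirement that processing two states in the same way does not move them further apart.

\subsection{The axiom with data processing}

Let $[\sigma|\rho]$ denote a candidate $\sigma$ together with a prior $\rho$. Both are invertible density matrices on the same Hilbert space, of any finite dimension. Put
\[
\tilde S[\sigma|\rho]=-D(\rho\|\sigma)=\tr\rho(\log\sigma-\log\rho).
\]
A ranking is now a transitive relation $\succeq$ on all such pairs, read as ``at least as good as''.

\medskip
\textbf{Axiom P: Data processing.} \emph{$[\Lambda\sigma|\Lambda\rho]\succeq[\sigma|\rho]$ for every completely positive, trace preserving map $\Lambda$ for which the two outputs are invertible.}

\medskip
\textbf{Theorem 2.} \emph{For a ranking that obeys Axiom P the following are equivalent.}

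(a) \emph{$[\rho_1\otimes\rho_2|\rho]\succeq[\sigma_1\otimes\sigma_2|\rho]$ for every bipartite $\rho$, with marginals $\rho_1,\rho_2$, and all $\sigma_1,\sigma_2$.}

(b) \emph{The same holds in the special case where $\sigma_1=\rho_1$ and the first subsystem is classical, $\rho=\sum_kw_k|k\rangle\langle k|\otimes\rho^{(k)}$.}

(c) \emph{If $\sigma$ is diagonal in an orthonormal basis and $\rho_{\rm d}$ is the diagonal part of $\rho$ in that basis, then $[\rho_{\rm d}|\rho]\succeq[\sigma|\rho]$.}

(d) \emph{$\tilde S[\sigma'|\rho']>\tilde S[\sigma|\rho]$ implies $[\sigma'|\rho']\succeq[\sigma|\rho]$.}

\noindent\emph{For strictly positive distributions on finite sets, with stochastic maps in Axiom P, statements} (a), (b) \emph{and} (d) \emph{are equivalent.}
\medskip

The usual objects of study are real functions $\DD(\rho\|\sigma)$ that do not increase under data processing. Such a function ranks the pairs, with smaller values preferred.

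\medskip
\textbf{Corollary.} \emph{Suppose this ranking satisfies} (a), (b) \emph{or} (c). \emph{Then there is a nondecreasing function $\varphi$ such that $\DD=\varphi(D)$, except possibly at countably many values of $D$. There are no exceptions if $\DD$ is lower semicontinuous in $\sigma$. If $\DD$ is additive over tensor products, then $\DD=cD$ for a constant $c\ge0$.}
\medskip

Any divergence yields three versions of mutual information,
\[
\DD(\rho\|\rho_1\otimes\rho_2),\qquad
\inf_{\sigma_2}\DD(\rho\|\rho_1\otimes\sigma_2),\qquad
\inf_{\sigma_1,\sigma_2}\DD(\rho\|\sigma_1\otimes\sigma_2).
\]
They agree for relative entropy and are known to differ for the R\'enyi divergences of other orders \cite{LP}. The corollary shows that they must differ for every divergence that is not essentially a function of $D$. Likewise, property (c), which gives the relative entropy of coherence its closed form \cite{BCP}, belongs to no other divergence.

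\subsection{Proof}

Equation (\ref{pyth}) holds for density matrices too, and the identity channel makes $\succeq$ reflexive. So (d) implies (a). Clearly (a) implies (b).

To pass from (b) to (c), let $d$ be the dimension and let $U$ be the diagonal unitary whose entries are the $d$ distinct $d$th roots of unity. Consider the channel
\begin{equation}
\Lambda(\omega)=\frac1d\sum_{k=0}^{d-1}|k\rangle\langle k|\otimes U^k\omega U^{-k}.\label{pad}
\end{equation}
Then $\Lambda\sigma=(I/d)\otimes\sigma$, while $\Lambda\rho$ has marginals $I/d$ and $\rho_{\rm d}$. By Axiom P and (b),
\[
[(I/d)\otimes\rho_{\rm d}\,|\,\Lambda\rho]\succeq[\Lambda\sigma|\Lambda\rho]\succeq[\sigma|\rho].
\]
Now read $k$, undo $U^k$, and discard $k$. This channel takes the pair on the left to $[\rho_{\rm d}|\rho]$, which proves (c).

The rest of the proof uses only Axiom P and the following consequence of (c).

\medskip
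\textbf{Averaging rule.} \emph{Partition an eigenbasis of $\sigma$ into blocks on which its eigenvalue is constant. Let $\bar\rho$ be the diagonal state obtained by averaging the diagonal entries of $\rho$ over each block. Then $[\bar\rho|\rho]\succeq[\sigma|\rho]$.}
\medskip

\noindent Indeed, in the span of each block choose the Fourier transform of a basis that diagonalizes the compression of $\rho$. In the resulting basis $\sigma$ is still diagonal and $\rho_{\rm d}=\bar\rho$. In the classical case the rule follows directly from (b): in (\ref{pad}) let $U$ be a permutation whose cycles are the blocks, and replace $d$ by its order.

The averaging rule makes large changes. We obtain small ones by hiding the system among many copies of the candidate.

\medskip
\textbf{Lemma 5.} \emph{Let $\sigma$ and $\sigma'=\sigma(I+u)$ be invertible states, where $u$ is Hermitian and commutes with $\sigma$. If $\tr\rho u>\|u\|_\infty^2$, then $[\sigma'|\rho]\succeq[\sigma|\rho]$.}
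\medskip

\emph{Proof.} In a common eigenbasis let $p_i$, $u_i$ and $m_i$ be the diagonal entries of $\sigma$, $u$ and $\rho$, and put $\ell_i=m_i/p_i$. Let $\delta$ be the mean of $1/N$, where $N-1$ is the number of heads in $n-1$ fair tosses. Then $\delta$ tends to zero as $n$ grows. Define $u'$ by
\begin{equation}
1+u_i=\delta\ell_i+(1-\delta)(1+u_i').\label{uprime}
\end{equation}
We have $\sum_ip_iu'_i=0$. Fix $n$ so large that $\mu^2=\sum_im_iu_i'$ exceeds $\max_i|u_i'|^2$. With $\mu>0$, the numbers $h_i=u_i'/\mu$ satisfy
\[
|h_i|<1,\qquad\sum_ip_ih_i=0,\qquad\sum_im_ih_i=\mu.
\]

Introduce a classical system whose state $\tau$ describes independent signs $v=(v_1,\dots,v_d)$ with means $h_1,\dots,h_d$. For $y=(i,v)$ put $T(y)=v_i$ and $\ell(y)=\ell_i$, and let $P(y)$ be the eigenvalue of $\sigma\otimes\tau$. Under $P$ the sign $T$ is fair, and the conditional mean of $\ell$ given $T$ is $1+\mu T$.

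Apply the channel that appends $\tau$ and then $n-1$ copies of $\sigma\otimes\tau$. The candidate becomes diagonal with entries $P(y_1)\cdots P(y_n)$. The diagonal entries of the prior are these numbers multiplied by $\ell(y_1)$. Put two strings $(y_1,\dots,y_n)$ in the same block if they are rearrangements of each other and have the same value of $T(y_1)$. The candidate is constant on each block, and the averaging rule replaces it by
\[
P(y_1)\cdots P(y_n)\,\frac1N\sum_{j:\,T(y_j)=T(y_1)}\ell(y_j),
\]
where $N$ is the number of terms in the sum. Summing over $y_2,\dots,y_n$ gives
\[
P(y_1)\,\bigl[\delta\ell(y_1)+(1-\delta)(1+\mu T(y_1))\bigr].
\]
Summing over $v$ as well gives $p_i(1+u_i)$, by (\ref{uprime}). Thus discarding everything that was appended returns the prior to $\rho$ and leaves the candidate $\sigma'$. \hfill$\square$

\medskip
\textbf{Lemma 6.} \emph{Suppose $d\ge3$, the candidates $\sigma$ and $\sigma'$ commute, and $\tilde S[\sigma'|\rho]>\tilde S[\sigma|\rho]$. Then $[\sigma'|\rho]\succeq[\sigma|\rho]$.}
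\medskip

\emph{Proof.} Let $p$, $p'$ and $m$ be the diagonals of $\sigma$, $\sigma'$ and $\rho$ in a common eigenbasis of the two candidates. For states diagonal in this basis, $\tilde S[\,\cdot\,|\rho]$ differs from the classical entropy relative to $m$ by a constant. In particular $p\ne m$. If $p'=m$, use the averaging rule with blocks of size one. Otherwise join $p/m$ to $p'/m$ by the path (\ref{path}) and cut it into steps of length $\epsilon$. For each step, $u=F_{s+\epsilon}/F_s-1$ satisfies $\|u\|_\infty\le C\epsilon$ and
\[
\tr\rho u\ge\sum_im_i\log(1+u_i)=\epsilon\,\bigl(\tilde S[\sigma'|\rho]-\tilde S[\sigma|\rho]\bigr).
\]
For small $\epsilon$, Lemma 5 applies to every step. \hfill$\square$
\medskip

We now prove (d). By Axiom P we may replace the two pairs by $[\sigma\otimes\rho'|\rho\otimes\rho']$ and $[\rho\otimes\sigma'|\rho\otimes\rho']$, which have the same entropies as before. So we may assume that $\rho'=\rho$ and, appending another fixed state if necessary, that $d\ge3$. In the classical case Lemma 6 finishes the proof.

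In the quantum case we pass from $\sigma$ to $\sigma'$ through the state $I/d$, which commutes with both. This detour may lower the entropy. We therefore make it on a small fraction of the probability at a time, and pay for it from a reserve.

The reserve is a qubit with prior $\beta_0=I/2$. For $b\ge0$ let $\beta_b=\frac12\operatorname{diag}(1+\eta,1-\eta)$, with $\eta\ge0$ chosen so that $D(\beta_0\|\beta_b)=b$. Put $\sigma_t=(1-t)\sigma+t\rho$, and fix $t>0$ so small that $D(\rho\|\sigma_t)>D(\rho\|\sigma')$. Since $\rho\neq\sigma$, there is a Hermitian $H$ with $\tr H\rho=0$ and $\tr H\sigma=1$. The map
\[
\omega\mapsto(1-t)\,\omega\otimes\beta_0+t\,(\tr\omega)\,\rho\otimes\beta_0+(\tr H\omega)\,\sigma_t\otimes(\beta_b-\beta_0)
\]
preserves the trace. Its second term has a positive definite Choi matrix, so the map is completely positive for some small $b>0$, which we fix. It takes $[\sigma|\rho]$ to $[\sigma_t\otimes\beta_b|\rho\otimes\beta_0]$.

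Append a uniform classical label with $K$ values, where $(\log d)/K<b/2$. The prior is now $(I/K)\otimes\rho\otimes\beta_0$. Define states $\Sigma_0,\dots,\Sigma_{2K}$ of the label and the system, each made of $K$ diagonal blocks of weight $1/K$. In $\Sigma_{2k}$ the first $k$ blocks are $\sigma'$ and the others are $\sigma_t$. To obtain $\Sigma_{2k+1}$ from $\Sigma_{2k}$, replace block $k+1$ by $I/d$. Consecutive states commute.

The number $a_j=D((I/K)\otimes\rho\|\Sigma_j)$ is the average of the divergences from $\rho$ of the blocks. Since $D(\rho\|\sigma')<a_0$ and $D(\rho\|I/d)\le\log d$, we have $a_j<a_0+b/2$ for every $j$. The equations
\[
a_j+b_j=a_0+b-\frac{jb}{4K},\qquad 0\le j\le2K,
\]
therefore define positive numbers $b_j$, with $b_0=b$. The candidates $\Sigma_j\otimes\beta_{b_j}$ have strictly increasing entropies, and each commutes with the next. By Lemma 6 the last is at least as good as the first. The last is $(I/K)\otimes\sigma'\otimes\beta_{b_{2K}}$, and discarding the label and the reserve leaves $[\sigma'|\rho]$. This proves Theorem 2.

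For the corollary put $\varphi(b)=\DD(\beta_0\|\beta_b)$. By (d), $\varphi$ is nondecreasing, and $\varphi(x)\le\DD\le\varphi(y)$ whenever $x<D<y$. So $\DD=\varphi(D)$ wherever $D>0$ is a point of continuity of $\varphi$. Data processing gives $\DD(\rho\|\rho)=\varphi(0)$.

Next suppose $D(\rho\|\sigma)=D(\rho'\|\sigma')>0$. By convexity $D(\rho\|\sigma_t)$ is strictly smaller, so $\DD(\rho\|\sigma_t)\le\DD(\rho'\|\sigma')$. Lower semicontinuity gives $\DD(\rho\|\sigma)\le\DD(\rho'\|\sigma')$, and by symmetry the two are equal.

Finally, let $\DD$ be additive. Then $\varphi(0)=0$, so $c=\varphi(1)\ge0$. Compare $n$ copies of a pair with $k$ copies of $[\beta_1|\beta_0]$. If $nD<k$ then $n\DD\le kc$, and if $nD>k$ then $n\DD\ge kc$. Hence $\DD=cD$.

\section{Further remarks}

\subsection{On the hypotheses}

Theorem 1 fails if $\cP$ is enlarged to all candidates of finite entropy. Rank every member of $\cP$ above every other candidate, and use $\tilde S$ within each of the two groups. A step $q\to p$ never leads out of $\cP$, so Axiom M holds. Yet there are unbounded densities with entropy arbitrarily close to zero. The same device, applied to pairs of states with equal supports, shows that Theorem 2 does not extend to all pairs of finite entropy without a further assumption.

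Axiom P cannot be weakened to invariance under unitaries and under appending a fixed state. Consider
\[
\DD=D+W^2,\qquad W=\tr(\rho-\sigma)\log\sigma.
\]
This function is smooth and has both invariances. It satisfies (a), because $W=0$ when $\sigma=\rho_1\otimes\rho_2$. But $W$ vanishes when the candidate is $\beta_0$, and does not vanish for $[\beta_b|\beta_0]$ with $b>0$. For small $b$, choosing a diagonal $\rho$ with $D(\rho\|\beta_0)$ slightly above $b$ violates (d). The example is classical, so the absence of atoms does real work in Theorem 1.

\subsection{Relation to other characterizations}

The closest earlier result to Theorem 1 is Caticha's own \cite{C03}, whose calculation adapts one by Skilling \cite{Skilling}. It obtains the same entropy from the same axiom, within the class of smooth functionals $\int dx\,m\,\Phi(p/m)$. That Jeffrey's rule lowers the divergence is well known; see for instance \cite{Jacobs}. Statement (\ref{goal}) is a converse: every decrease can be produced exactly by finitely many applications of the rule.

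Condition (b) says that the best single description of an ensemble is its mean. Suppose one assumes in addition that the divergence between labeled mixtures is the average of the divergences of their components. Then, under smoothness assumptions, a theorem of Banerjee, Guo and Wang \cite{BGW} leads to the Bregman divergences. Among these, data processing selects relative entropy \cite{Jiao,Harremoes}. Theorem 2 dispenses with both the averaging property and the smoothness.

Wilming, Gallego and Eisert \cite{WGE}, building on Matsumoto \cite{Matsumoto}, characterize Umegaki's entropy by data processing, continuity, additivity and superadditivity. Longo \cite{Longo} extends this to all von Neumann algebras with lower semicontinuity in place of continuity. Following Petz \cite{Petz}, he also gives a version based on the chain rule for conditional expectations. Conditions (b) and (c) keep only an inequality implied by special cases of that rule, and we use no semicontinuity, although we stay in finite dimensions. Gour \cite{Gour} obtains a monotone function of $D$ without additivity. His principle is a different one, a catalytic strengthening of data processing, and he assumes continuity on classical pairs.

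Several of our tools are borrowed. The second bit in Lemma 1 and the channel (\ref{pad}) are one-time pads. Hiding a system among copies of a reference state is the idea of the convex split lemma \cite{ADJ}. Taking many small steps, each with a quadratic cost, is the familiar quasi-static argument of thermodynamics, used for single quantum systems in \cite{SSP}. Cherny and Grigoriev \cite{CG} derive law invariance from monotonicity under the linear maps $f\mapsto E[f|T]$, which is a precedent for our use of the maps $f\mapsto f/E[f|T]$.

\section{Conclusions}

In an inductive derivation one expects the special cases to be far weaker than the general theory, with the distance made up by assumptions about the form of the entropy. For the axiom of subsystem marginals there is no such distance. For a continuous variable, each strict preference expressed by $\tilde S$ between candidates with bounded log-density follows by transitivity from finitely many instances of the axiom. For finite classical and quantum systems the same is true once data processing is allowed as well.

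It follows that the preservation of marginals cannot be added as a mild extra requirement to some other theory of updating. Whoever accepts it for every division of a system into two parts has already chosen the entropy, and retains only the freedom to break ties.

\end{document}
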